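\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{A four-point proof of the optimal triangle density for piecewise linear approximations of variable products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the optimal triangle density for piecewise linear, possibly discontinuous, approximations of indefinite quadratic functions on the plane. In 2026, Burlacu, Hager and Hildebrand \cite{BHH} showed that this density is $3\sqrt3/(32\eps)$ for the function $xy$ and maximum error $\eps$. They obtained the lower bound by solving a nonconvex program in the shape of a triangle and the errors at its vertices. We obtain it by looking at the error in four points: the endpoints of the median of intermediate steepness, and the endpoints of a chord that crosses this median with the opposite slope. The inequality $(X-Y)^2\ge -4XY$ then gives the sharp constant, with no case distinction. The results for one-sided approximations and for all indefinite quadratic functions follow directly.
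\end{abstract}

\section{Introduction}\label{sec:intro}

We study how many triangles are needed to approximate a saddle function
\begin{equation}\label{eq:G}
G(x,y)=ax^2+2bxy+cy^2+dx+ey+g,\qquad b^2-ac>0,
\end{equation}
by a piecewise linear (pwl.) function with error at most $\eps$ at every point of $\R^2$. The linear pieces need not agree along common edges. The model case is the product $F(x,y)=xy$.

\paragraph{Triangle Density}
The cost of a triangulation of the plane is its density, the asymptotic number of triangles per unit area. Since the pieces are independent of each other, the least possible density is the reciprocal of the largest area of a triangle on which one affine function meets the error bound. The difficult step is to bound this area sharply from above.

\paragraph{Goal of This Paper}
The sharp bound was found by Burlacu, Hager and Hildebrand \cite{BHH}. Our aim is to replace their proof by a short geometric one. All steps are proved below, and the citations serve only to give credit.

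\subsection{Related Work}

\paragraph{Definite case}
For $x^2+y^2$, the error on a triangle is governed by its smallest enclosing circle, so equilateral triangles are optimal. See Pottmann et al.\ \cite{Pottmann} and Atariah, Rote and Wintraecken \cite[Section~2]{ARW}.

\paragraph{Indefinite case}
For $xy$, the best interpolating triangulations are due to Pottmann et al.\ \cite{Pottmann} and have density $1/(2\sqrt5\,\eps)$. Atariah et al.\ \cite{ARW} reached $\sqrt3/(8\eps)$ by moving all vertices off the graph by the same amount, which keeps the approximation continuous. Burlacu et al.\ \cite{BHH} showed that the optimum without continuity is $3\sqrt3/(32\eps)$.

Theirs is the only earlier proof of this result that we know. It describes a triangle by the values of $F$ on its three edge vectors, and the vertex errors by three square-root slack variables. After a normalization of signs, separate convexity reduces the problem to the eight vertices of a box. These fall into five types, which are estimated one by one. The dominant type is then treated by a symmetrization theorem and a polynomial certificate in two variables \cite[Sections~5.2--5.3]{BHH}.

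\paragraph{Contributions}
We give a new proof of the following two theorems. The first is the main result of \cite{BHH}. The second combines Theorem~1.2 of that paper with its extension to arbitrary saddle functions.

\begin{theorem}[General pwl.\ approximations {\cite[Theorem~1.1]{BHH}}]\label{thm:main}
Let $\eps>0$. The least triangle density of a pwl.\ $\eps$-approximation of $F(x,y)=xy$ equals $\frac{3\sqrt3}{32\eps}$. It is attained with triangles of area $\frac{32\sqrt3}{9}\eps$, and no pwl.\ $\eps$-approximation uses a triangle of larger area.
\end{theorem}

\begin{theorem}[Other error intervals and saddle functions \cite{BHH}]\label{thm:general}
Let $G$ be as in \eqref{eq:G}, and let $I$ be a closed interval of length $\sigma>0$. Among pwl.\ functions $f$ such that $f-G$ takes its values in $I$, the least triangle density equals
\[
\frac{3\sqrt3\,\sqrt{b^2-ac}}{8\sigma}.
\]
In particular, for underestimations or overestimations of $xy$ with error at most $\eps$, it equals $\frac{3\sqrt3}{16\eps}$ and is attained with triangles of area $\frac{16\sqrt3}{9}\eps$.
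\end{theorem}
\noindent\textit{Both proofs are completed in Section~\ref{sec:proofs}.}

\medskip
The idea is as follows. If two segments cross and have opposite slopes, then $F$ is convex along one and concave along the other. Above the crossing point there is therefore a gap between the two corresponding secants of the graph, and no affine function can have error less than half this gap. We show that every triangle contains such a cross with a large enough gap. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Proof in \cite{BHH} & Proof given here\\
\midrule
Vertex errors & three slack variables & cancel\\
Shape of the triangle & three edge products & one parameter $t$\\
Cases & eight box vertices of five types & none\\
Symmetry of the optimum & separate theorem & not needed\\
Final estimate & two-variable certificate & $w^2(1-w)\ge\frac9{64}$ on $[\frac23,\frac34]$\\
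\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the area bound.}
\label{tab:compare}
\end{table}

Bounding a uniform error from below by a combination of point values that vanishes on all approximants is a classical device of Chebyshev approximation; see Rivlin and Shapiro \cite{RS}. The reductions in Section~\ref{sec:reduction} come from \cite{Pottmann,ARW,BHH}. The optimal triangle is that of \cite{BHH}, and the points at which its error is extremal suggested our cross. What is new is the construction of a suitable cross in an arbitrary triangle (Lemma~\ref{lem:median} and Proposition~\ref{prop:bound}).

\paragraph{Outline}
Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:reduction} passes from the plane to one triangle. Section~\ref{sec:error} contains the two lemmas on which the proof rests. Section~\ref{sec:solve} finds the largest admissible area, and Section~\ref{sec:proofs} deduces the theorems.

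\section{Definitions}\label{sec:def}

We use the setting of \cite{BHH}. Triangles are closed and nondegenerate, and $A(T)$ is the area of $T$. The coordinates of a vector $u\in\R^2$ are $u_x$ and $u_y$, so that $F(u)=u_xu_y$.

\begin{definition}[Triangulation and Pwl.\ Approximation]
A \emph{triangulation} is a locally finite family $\TT$ of triangles covering $\R^2$, any two of which are disjoint or meet in a common vertex or a common edge. A \emph{pwl.\ function} $f$ on $\TT$ is given by one affine function on each triangle. Where triangles meet, $f$ takes the value of one of the incident pieces; the rule for choosing it will not matter. We call $f$ an \emph{$\eps$-approximation} of $G$ if $|f-G|\le\eps$ on $\R^2$.
\end{definition}

\begin{definition}[Triangle Density \cite{ARW}]
With $Q_r=[-r/2,r/2]^2$, the \emph{density} of $\TT$, and of any pwl.\ function on $\TT$, is
\[
\delta(\TT)=\limsup_{r\to\infty}\frac{\#\{T\in\TT: T\cap Q_r\ne\emptyset\}}{r^2}.
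\]
\end{definition}

\begin{definition}[Admissible Triangle]
A triangle $T$ is \emph{$\eps$-admissible} for $G$ if some affine function $\ell$ satisfies $|\ell-G|\le\eps$ on $T$.
\end{definition}

\section{Reduction to a single triangle and to the standard form}\label{sec:reduction}

\begin{lemma}[Density and area]\label{lem:density}
Suppose that the areas of the $\eps$-admissible triangles for $G$ have a maximum $A^*$. Then the least density of a pwl.\ $\eps$-approximation of $G$ is $1/A^*$, and it is attained with triangles of area $A^*$.
\end{lemma}

\begin{proof}
In an $\eps$-approximation, each affine piece meets the error bound in the interior of its triangle, and by continuity on the whole triangle. So all triangles are admissible. Those that meet $Q_r$ cover it, hence there are at least $r^2/A^*$ of them, and the density is at least $1/A^*$.

Conversely, let $|\ell-G|\le\eps$ on a triangle $T$ of area $A^*$. For any map $\varphi(z)=z_0\pm z$, the functions $G\circ\varphi$ and $G$ have the same quadratic part. Thus $(\ell-G)\circ\varphi=\ell'-G$ with $\ell'$ affine, and $\varphi^{-1}(T)$ is admissible. In other words, all translates of $T$ and $-T$ are admissible. Translate $T$ so that $T=\conv\{0,u,u'\}$. Then $T$ and $u+u'-T$ form a parallelogram, and their translates by $\Z u+\Z u'$ triangulate the plane. The triangles meeting $Q_r$ have disjoint interiors and lie in $Q_{r+2D}$, where $D$ is the diameter of $T$. There are at most $(r+2D)^2/A^*$ of them, so the density is $1/A^*$.
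\end{proof}

The next lemma is needed only for Theorem~\ref{thm:general}.

\begin{lemma}[Standard form]\label{lem:standard}
For $G$ as in \eqref{eq:G}, there is a linear map $\Phi$ with $|\det\Phi|=2\sqrt{b^2-ac}$ such that $T$ is $\eps$-admissible for $G$ if and only if $\Phi(T)$ is $\eps$-admissible for $F$.
\end{lemma}

\begin{proof}
As $b^2-ac>0$, the quadratic part of $G$ factors over $\R$ as $(p_1x+q_1y)(p_2x+q_2y)$. Let the two factors be the coordinates of $\Phi$. Then $(\det\Phi)^2=(p_1q_2+p_2q_1)^2-4p_1p_2q_1q_2=4(b^2-ac)$. The difference $G-F\circ\Phi$ is affine and can be absorbed into the approximating function.
\end{proof}

\section{Error analysis along two crossing segments}\label{sec:error}

Two linearly independent vectors $m,n$ are \emph{conjugate} if $m_xn_y+m_yn_x=0$, that is, if they have opposite slopes. In that case
\begin{equation}\label{eq:conj}
\det(m,n)^2=(m_xn_y+m_yn_x)^2-4F(m)F(n)=-4F(m)F(n).
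\end{equation}

\subsection{A four-point inequality}

\begin{lemma}[Crossing segments]\label{lem:cross}
Let $m,n$ be conjugate, let $p\in\R^2$, and let $\alpha,\beta,\lambda,\mu>0$. If an affine function $\ell$ satisfies $|\ell-F|\le\eps$ at the four points $p-\alpha m$, $p+\beta m$, $p-\lambda n$ and $p+\mu n$, then
\[
\alpha\beta\lambda\mu\,\det(m,n)^2\le4\eps^2.
\]
\end{lemma}

\begin{proof}
Put $E=\ell-F$, $X=\alpha\beta F(m)$ and $Y=\lambda\mu F(n)$. We have $E(p+sm)=E(p)+\gamma s-s^2F(m)$ for some constant $\gamma$, and hence
\[
\frac{\beta\,E(p-\alpha m)+\alpha\,E(p+\beta m)}{\alpha+\beta}=E(p)-X.
\]
The left side is a weighted mean of two numbers in $[-\eps,\eps]$, so $|E(p)-X|\le\eps$. In the same way, $|E(p)-Y|\le\eps$. Together with \eqref{eq:conj}, this gives
\begin{equation}\label{eq:chain}
4\eps^2\ge(X-Y)^2\ge-4XY=\alpha\beta\lambda\mu\,\det(m,n)^2,
\end{equation}
as claimed.
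\end{proof}

\subsection{Choosing a median}

Given any vertex $v$ of a triangle $T$, we can write
\begin{equation}\label{eq:T}
T=\conv\{v,\;v+m+h,\;v+m-h\},\qquad A(T)=|\det(m,h)|,
\end{equation}
where $m$ is the median vector from $v$ and $h$ is half of the opposite side.

\begin{lemma}[The middle median]\label{lem:median}
In every triangle, the vertex $v$ can be chosen so that $m$ is conjugate to $h+tm$ for some $t\in[-\frac13,\frac13]$.
\end{lemma}

\begin{proof}
The \emph{steepness} of a vector $u\neq0$ is the angle in $[0,\pi/2]$ between the line $\R u$ and the $x$-axis. Sort the three medians by steepness, breaking ties arbitrarily, and let $m$ be the middle one. The other two median vectors are $-\frac12(m\pm3h)$, which are parallel to $h\pm\frac13m$. So one of the vectors $h\pm\frac13m$ is at most as steep as $m$, and the other is at least as steep. By the intermediate value theorem, some $n=h+tm$ with $|t|\le\frac13$ is exactly as steep as $m$. This means that $|m_xn_y|=|m_yn_x|$. Since $m_xn_y-m_yn_x=\det(m,h)\ne0$, we conclude that $m_xn_y=-m_yn_x$.
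\end{proof}

\section{The optimal triangle}\label{sec:solve}

\subsection{The area bound}

\begin{proposition}[Area bound]\label{prop:bound}
Every $\eps$-admissible triangle $T$ for $F$ satisfies $A(T)\le\frac{32\sqrt3}{9}\eps$.
\end{proposition}

\begin{proof}
Write $T$ as in \eqref{eq:T}, with $v$ and $t$ from Lemma~\ref{lem:median}. Then $n=h+tm$ is conjugate to $m$, and $|\det(m,n)|=A(T)$. Set
\[
\lambda=\tfrac34(1-t),\qquad \mu=\tfrac34(1+t),\qquad w=\tfrac34(1-t^2),\qquad p=v+wm.
\]
From $|t|\le\frac13$ we get $\lambda,\mu\in[\frac12,1]$ and $w\in[\frac23,\frac34]$. Since $w=\lambda(1+t)=\mu(1-t)$, we have
\begin{align*}
p-wm&=v, & p-\lambda n&=v+\lambda(m-h),\\
p+(1-w)m&=v+m, & p+\mu n&=v+\mu(m+h).
\end{align*}
The two points on the left are the endpoints of the median. The two on the right lie on the sides of $T$ through $v$ (Figure~\ref{fig:cross}). Lemma~\ref{lem:cross} therefore applies with $\alpha=w$ and $\beta=1-w$. As $\lambda\mu=\frac34w$, it gives
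\[
\tfrac34\,w^2(1-w)\,A(T)^2\le4\eps^2.
\]
The function $w^2(1-w)$ has derivative $w(2-3w)$, so on $[\frac23,\frac34]$ it decreases strictly to the value $\frac9{64}$. Hence $\frac{27}{256}A(T)^2\le4\eps^2$, which is the claim.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05,font=\small]
\coordinate (V) at (0,0);
\coordinate (B) at (4.15,0.95);
\coordinate (C) at (1.85,5.05);
\coordinate (M) at (3,3);
\coordinate (P) at (2.199,2.199);
\coordinate (R) at (3.579,0.819);
\coordinate (L) at (1.179,3.219);
\draw[thick,fill=black!5] (V)--(B)--(C)--cycle;
\draw[very thick,blue!70!black] (V)--(M);
\draw[very thick,red!70!black] (L)--(R);
\fill[blue!70!black] (V) circle (2.4pt);
\fill[blue!70!black] (M) circle (2.4pt);
\fill[red!70!black] (L) circle (2.4pt);
\fill[red!70!black] (R) circle (2.4pt);
\draw[fill=white] (P) circle (1.8pt);
\node[below left] at (V) {$v$};
\node[right] at (B) {$v+m+h$};
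\node[above] at (C) {$v+m-h$};
\node[above right] at (M) {$v+m$};
\node[below=3pt] at (P) {$p$};
\node[left=2pt] at (L) {$p-\lambda n$};
\node[below=3pt] at (R) {$p+\mu n$};
\end{tikzpicture}
\caption{The four test points, drawn for $t=0.15$. The median of intermediate steepness (blue) and the chord (red) have opposite slopes.}
\label{fig:cross}
\end{figure}

\subsection{Attaining the bound}

\begin{proposition}[Optimal triangle \cite{BHH}]\label{prop:example}
Let $m^*=\frac43\sqrt{3\eps}\,(1,1)$ and $h^*=\frac43\sqrt{\eps}\,(1,-1)$. The triangle $T^*=\conv\{0,\,m^*+h^*,\,m^*-h^*\}$ has area $\frac{32\sqrt3}{9}\eps$ and is $\eps$-admissible for $F$.
\end{proposition}

\begin{proof}
The area is $|\det(m^*,h^*)|=\frac{32\sqrt3}{9}\eps$. The points of $T^*$ are $z=sm^*+rh^*$ with $|r|\le s\le1$, and $F(z)=(\frac{16}3s^2-\frac{16}9r^2)\eps$. For the affine function $\ell(z)=(\frac{16}3s-1)\eps$ we get
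\[
\frac{\ell(z)-F(z)}{\eps}=-1+\tfrac{16}3s(1-s)+\tfrac{16}9r^2.
\]
This is at least $-1$ because $0\le s\le1$. Because $r^2\le s^2$, it is at most
\[
-1+\tfrac{16}3s-\tfrac{32}9s^2=1-2\bigl(1-\tfrac43s\bigr)^2\le1.\qedhere
\]
\end{proof}

\begin{remark}[All optimal triangles]\label{rem:equality}
The admissible triangles of maximum area are exactly the translates of the images of $T^*$ under the maps $(x,y)\mapsto(\rho x,\pm y/\rho)$ with $\rho\ne0$. Indeed, these maps preserve area and conjugacy. They turn $F$ into $\pm F$, so they also preserve admissibility. Conversely, equality in Proposition~\ref{prop:bound} forces $w=\frac34$, so that $t=0$ and $h$ is conjugate to $m$. It also forces equality throughout \eqref{eq:chain}, that is, $\frac3{16}F(m)=-\frac9{16}F(h)=\pm\eps$. One of the maps therefore sends $m$ to $m^*$. It sends $h$ to a vector conjugate to $m^*$ on which $F$ equals $-\frac{16}9\eps$, and the only such vectors are $\pm h^*$.
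\end{remark}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:bound} and~\ref{prop:example}, the maximum area of an $\eps$-admissible triangle for $F$ is $A^*=\frac{32\sqrt3}{9}\eps$. As seen in the proof of Lemma~\ref{lem:density}, every triangle of an $\eps$-approximation is admissible, so none is larger. By that lemma, the least density is $1/A^*=\frac{3\sqrt3}{32\eps}$, and it is attained with triangles of area $A^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Subtracting the midpoint of $I$ from $f$ turns the constraint into $|f-G|\le\sigma/2$ and leaves the triangulation unchanged. By Lemma~\ref{lem:standard} and the two propositions, the maximum area of a $(\sigma/2)$-admissible triangle for $G$ is
\[
\frac{32\sqrt3}{9}\cdot\frac\sigma2\cdot\frac1{2\sqrt{b^2-ac}}=\frac{8\sigma}{3\sqrt3\,\sqrt{b^2-ac}}.
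\]
Now apply Lemma~\ref{lem:density}. For the last assertion, take $G=F$, so that $\sqrt{b^2-ac}=\frac12$, and $I=[-\eps,0]$ or $I=[0,\eps]$.
\end{proof}

\section{Conclusion}

On every triangle, four values of the error suffice to prove the sharp area bound, and the four points depend only on the triangle. The argument also explains the shape of the optimum: one median must be conjugate to the side it bisects, and the convex and concave directions must contribute equally to the error.

We have not treated continuous approximations. For these, Burlacu et al.\ \cite{BHH} prove that the density $\sqrt3/(8\eps)$ is optimal among parallelogram tilings, and they conjecture that it is optimal among all triangulations. Our argument considers each triangle separately, so it does not decide that conjecture.

\begin{thebibliography}{9}

\bibitem{ARW}
D.~Atariah, G.~Rote, and M.~Wintraecken.
\newblock Optimal triangulation of saddle surfaces.
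\newblock \emph{Beitr\"age zur Algebra und Geometrie}, 59(1):113--126, 2018. arXiv:1511.01361.

\bibitem{BHH}
R.~Burlacu, L.~Hager, and R.~Hildebrand.
\newblock Optimal triangulations for piecewise linear approximations of non-convex variable products.
\newblock arXiv:2604.04026, 2026.

\bibitem{Pottmann}
H.~Pottmann, R.~Krasauskas, B.~Hamann, K.~Joy, and W.~Seibold.
\newblock On piecewise linear approximation of quadratic functions.
\newblock \emph{Journal for Geometry and Graphics}, 4(1):31--53, 2000.

\bibitem{RS}
T.~J. Rivlin and H.~S. Shapiro.
\newblock A unified approach to certain problems of approximation and minimization.
\newblock \emph{Journal of the Society for Industrial and Applied Mathematics}, 9(4):670--699, 1961.

\end{thebibliography}

\end{document}
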